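# A short proof of the logarithmic variational principle for the largest eigenvalue

Claude

*Autonomous unpublished manuscript*

**Abstract**

For a real symmetric positive definite matrix $A$, Mongeau and Torki determined the minimum, the critical points and the saddle points of $\|x\|^2-\ln\langle Ax,x\rangle$. We derive their theorem from one identity. The proof needs no compactness argument, no second derivative and no computation in a basis of eigenvectors.

We also prove their result on Newton's method with radial minimization, again for positive definite $A$. From a radially minimal point, its step agrees up to scaling with a step of Rayleigh quotient iteration whenever both are defined. From such a point near any eigenspace, it reaches an eigenvector or converges cubically.

**Key words:** Symmetric eigenproblem, variational principles, saddle points, Rayleigh quotient iteration.

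**AMS Subject Classification:** 65F15, 15A18, 90C26

## 1 Introduction

The largest eigenvalue of a positive definite matrix $A$ can be found by minimizing a suitable non-homogeneous function, with no normalization constraint. Auchmuty [1, 2] developed several principles of this kind. Mongeau and Torki [6] added the function

$$L_A(x):=\|x\|^2-\ln\langle Ax,x\rangle,\qquad x\neq0. \tag{1}$$

Its critical points are the unit eigenvectors of $A$. Those of the largest eigenvalue are minimizers, and all the others are saddle points [6, Theorem 2.3]. This is the new variational principle of their paper, and we regard it as the main theorem.

The argument in [6] is the only proof of this theorem that we know of. It obtains a minimizer by compactness, from the behaviour of $L_A$ at zero and at infinity, and identifies it by comparing critical values. It then computes the Hessian at a general point and diagonalizes it at each critical point in an eigenbasis of $A$. Related principles are treated along the same lines. Han [3] and Kim [4] find the minimum through existence and comparison of critical values, and Kim excludes other local minima with the Hessian of the restriction to a plane spanned by two eigenvectors.

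We replace these steps by an identity with one free parameter, obtained by subtracting a tangent line from the logarithm. The tangent-line, or Young–Fenchel, inequality is classical. It underlies the nonconvex duality of Toland [10], which Auchmuty [1] developed for eigenproblems, and it is used in [4, 5] to derive power-type iterations. Our observation is that, when its remainder is kept exactly, it yields the minimum, the critical points and the saddle points together. For the saddle points we work in the same plane as Kim.

Section 2 contains this proof. Section 3, which is independent of it, treats the other theorem that [6] proves by direct computation, namely its Theorem 3.2 on Newton's method. Section 4 summarizes the simplifications. No result of [6] is used.

Throughout, $A$ is a real symmetric positive definite $n$-by-$n$ matrix with largest eigenvalue $\lambda_1$, and the norm and inner product are Euclidean. We write $E_\lambda:=\ker(A-\lambda I)$, and $S_\lambda$ for the set of unit vectors in $E_\lambda$. The Rayleigh quotient is $R_A(x):=\langle Ax,x\rangle/\|x\|^2$. A function is *coercive* if it tends to $+\infty$ as $\|x\|\to\infty$. A *saddle point* is a critical point that is neither a local minimum nor a local maximum.

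## 2 The logarithmic variational principle for the largest eigenvalue

For $t>0$ and $\lambda>0$, set

$$\varphi(t):=t-1-\ln t,\qquad M_\lambda:=I-A/\lambda .$$

The function $\varphi$ is nonnegative, vanishes only at $t=1$, and tends to $+\infty$ with $t$.

**Theorem 2.1** (Mongeau and Torki) *Let $A$ be positive definite. The function (1) has the following properties.*

*i) It is coercive, its minimum value is $1-\ln\lambda_1$, and its set of minimizers is $S_{\lambda_1}$.*

*ii) Its critical points are exactly the unit eigenvectors of $A$. Those whose eigenvalue differs from $\lambda_1$ are saddle points.*

**Proof:** Adding and subtracting $\langle Ax,x\rangle/\lambda$ gives, for every $\lambda>0$ and $x\ne0$,

$$\boxed{\;L_A(x)-(1-\ln\lambda)=\langle M_\lambda x,x\rangle+\varphi\!\left(\frac{\langle Ax,x\rangle}{\lambda}\right).\;} \tag{2}$$

i) Take $\lambda=\lambda_1$. Then $M_\lambda$ is positive semidefinite, so both terms on the right are nonnegative. They vanish together exactly when $Ax=\lambda_1x$ and $\langle Ax,x\rangle=\lambda_1$, that is, on $S_{\lambda_1}$. The second term tends to $+\infty$ with $\|x\|$, because $A$ is positive definite.

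ii) Given $u\neq0$, take $\lambda=\langle Au,u\rangle$. The second term is then minimal at $u$, so $\nabla L_A(u)=2M_\lambda u$. Thus $u$ is critical exactly when $Au=\langle Au,u\rangle u$, that is, when $u$ is a unit eigenvector.

Finally, let $u\in S_\lambda$ with $\lambda<\lambda_1$, and let $e\in S_{\lambda_1}$. Since $M_\lambda u=0$, identity (2) reads, in the plane of points $x=au+be$,

$$L_A(x)-L_A(u)=-\left(\frac{\lambda_1}{\lambda}-1\right)b^2+\varphi\!\left(\frac{\langle Ax,x\rangle}{\lambda}\right).$$

Except at $\pm u$, this is positive on the line $b=0$ and negative on the ellipse $\langle Ax,x\rangle=\lambda$. Both curves pass through $u$, so $u$ is a saddle point. $\square$

The statement in [6] lists the eigenvalues as $\lambda_1\ge\dots\ge\lambda_n$ and asserts the saddle property on $S_{\lambda_k}$ for $k>1$. When $\lambda_1$ is simple, this is exactly ii). When $\lambda_1$ is multiple, "$k>1$" has to be read as "$\lambda_k\neq\lambda_1$", since the points of $S_{\lambda_1}$ are minimizers by i). Theorem 2.1 covers all multiplicities.

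The proof in [6] also describes the Hessian at critical points. We did not need this information, but it too follows from (2). In particular, Theorem 2.1 remains true if saddle points are required to have an indefinite Hessian.

**Corollary 2.2** *Let $A$ be positive definite and $u\in S_\lambda$. Then $\nabla^2L_A(u)=2M_\lambda+4uu^T$. This matrix is indefinite if $\lambda<\lambda_1$. If $\lambda=\lambda_1$, it is positive semidefinite, and it is definite exactly when $\lambda_1$ is simple.*

**Proof:** Put $x=u+h$ in (2). We have $M_\lambda u=0$ and $\langle Ax,x\rangle/\lambda=1+2\langle u,h\rangle+O(\|h\|^2)$. Since $\varphi(1+s)=s^2/2+O(|s|^3)$,

$$L_A(u+h)-L_A(u)=\langle M_\lambda h,h\rangle+2\langle u,h\rangle^2+O(\|h\|^3).$$

This gives the Hessian. If $\lambda<\lambda_1$, the quadratic part equals $2$ at $h=u$, and it equals $1-\lambda_1/\lambda<0$ at any $h\in S_{\lambda_1}$, because such an $h$ is orthogonal to $u$. If $\lambda=\lambda_1$, it is nonnegative and vanishes exactly on $E_{\lambda_1}\cap u^\perp$. $\square$

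## 3 Newton's method with radial minimization for computing an eigenpair

The algorithms of [6] use Auchmuty's function $P_A(x):=\frac14\|x\|^4-\frac12\langle Ax,x\rangle$, for which

$$\nabla P_A(x)=\|x\|^2x-Ax,\qquad H(x):=\nabla^2P_A(x)=\|x\|^2I+2xx^T-A.$$

On the ray through $y\ne0$, the function $P_A$ is minimal at

$$N(y):=\frac{\langle Ay,y\rangle^{1/2}}{\|y\|^2}\,y .$$

The map $N$ is smooth away from zero, and $N(ry)=N(y)$ for $r>0$. Call $x\neq0$ *radially minimal* if $\|x\|^2=R_A(x)$. Every $N(y)$ has this property, and the proof in [6] starts from the same normalization.

**Algorithm 1** (Newton's method with radial minimization [6])
*Start from a radially minimal $x_0$. For $k\geq0$:*

- *find $d_k$ with $H(x_k)d_k=-\nabla P_A(x_k)$;*
- *put $x_{k+1}:=N(x_k+d_k)$.*

Mongeau and Torki invert $H(x)$ by the Sherman–Morrison–Woodbury formula, and then quote the cubic convergence of Rayleigh quotient iteration. The inversion can be avoided by taking $x+d$ as the unknown. This device is standard in comparisons of Newton's method with inverse iteration; see Peters and Wilkinson [8] and Tapia, Dennis and Schäfermeyer [9]. We also prove the convergence statement, by adapting the classical estimate for Rayleigh quotient iteration [7, Chapter 4]. Neither idea in this section is new.

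**Theorem 3.1** *Let $A$ be positive definite.*

*i) Let $x$ be radially minimal and $\rho:=R_A(x)$. Suppose that the Newton equation at $x$ has a solution $d$ and that $A-\rho I$ is invertible. Then $x+d$, and hence $N(x+d)$, is a nonzero multiple of the Rayleigh quotient iterate $(A-\rho I)^{-1}x$.*

*ii) Let $\lambda$ be an eigenvalue of any multiplicity, and put $\Sigma:=\sqrt\lambda\,S_\lambda$. There are $\delta,C>0$ with the following property. If $x_0$ is radially minimal and within distance $\delta$ of $\Sigma$, then Algorithm 1 either reaches $\Sigma$ in finitely many steps, or is defined for all $k$ and converges to a point $u\in\Sigma$ with*

$$\|x_{k+1}-u\|\le C\|x_k-u\|^3 .$$

The two suppositions in i) say only that the two steps being compared are defined.

**Proof:** i) Since $\|x\|^2=\rho$, we have $H(x)x=\nabla P_A(x)+2\rho x$. In terms of $y:=x+d$, the Newton equation is therefore

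$$H(x)y=2\rho x,\qquad\text{equivalently}\qquad (A-\rho I)y=2\big(\langle x,y\rangle-\rho\big)x. \tag{3}$$

The first form shows that $y\neq0$, and the second then gives the claim.

ii) Let $x$ be radially minimal and close to $\Sigma$, and put $\rho:=R_A(x)$. Write $x=z+w$ with $0\neq z\in E_\lambda$ and $w\perp E_\lambda$. The point of $\Sigma$ nearest to $x$ is $u:=\sqrt\lambda\,z/\|z\|=N(z)$. Put $\varepsilon:=\|x-u\|$, so that $\|w\|\le\varepsilon$ and $\|z-u\|\le\varepsilon$. All implied constants below depend only on $A$ and $\lambda$. We have

$$\rho-\lambda=\frac{\langle(A-\lambda I)w,w\rangle}{\|x\|^2}=O(\varepsilon^2).$$

For small $\varepsilon$, then, $\rho$ stays away from the other eigenvalues, and the restriction of $A-\rho I$ to $E_\lambda^\perp$ has a uniformly bounded inverse $G$. Set

$$v:=z+(\lambda-\rho)Gw=z+O(\varepsilon^3).$$

Then $(A-\rho I)v=(\lambda-\rho)x$. It follows that $H(x)v=cx$, where

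$$c:=\rho-\lambda+2\langle x,v\rangle=2\lambda+O(\varepsilon)>0 .$$

Hence (3) has the solution $y=2\rho v/c$.

If $\rho=\lambda$, let $y$ be any solution of (3). Taking the inner product of the second form with $z$ gives $\langle x,y\rangle=\rho$. Thus $Ay=\lambda y$, and the next iterate $N(y)$ lies in $\Sigma$.

If $\rho\ne\lambda$, then $A-\rho I$ is invertible. By i), every solution of (3) is a multiple of $v$, and so equals $2\rho v/c$. Since $N$ has a bounded derivative near the compact set $\Sigma$, the next iterate satisfies

$$\|N(v)-u\|=\|N(v)-N(z)\|\le C\varepsilon^3 .$$

Its component in $E_\lambda$ is a positive multiple of $z$, so its nearest point in $\Sigma$ is again $u$. Choose $\delta$ so that these estimates hold for $\varepsilon\le\delta$ and $C\delta^2\le\frac12$. The assertion follows by induction. $\square$

## 4 Conclusion

For positive definite $A$, identity (2) writes $L_A$, up to a constant, as a quadratic form plus a nonnegative term that vanishes on an ellipsoid. The choice $\lambda=\lambda_1$ exhibits the minimum directly, which removes the existence argument and the comparison of critical values. The choice $\lambda=\langle Au,u\rangle$ gives the critical points, and it reduces the saddle property to the sign of one term on a line and of the other on an ellipse. This removes the Hessian and its diagonalization. For Newton's method, the change of unknown in (3) removes the rank-one inversion formula.
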